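# Iterated variational predictive resampling is exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational predictive resampling (VPR) uses imputed future data to turn a variational approximation into a new approximation of the same Bayesian posterior. Its original accuracy guarantee concerns a conjugate Gaussian model with a growing sample. Since the output of VPR is the same kind of object as its input, the procedure can be repeated. We prove that the iterates converge to the exact posterior at every fixed sample size, geometrically in total variation and uniformly in the data. The prior may be non-conjugate and the posterior multimodal, and only locally optimal mean-field Gaussians are ever fitted. Imputations come from a natural exponential family with Fisher information bounded above and below. More generally, the limit of the iteration is determined by the $1/n$ term in the predictive mean of the initial approximation. Variational inference gets this term right, whereas a Laplace-type start converges to the posterior of a different prior. For Gaussian imputations we give a finite algorithm with an explicit error bound, whose number of rounds is logarithmic in the dimension and the accuracy.

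## 1 Introduction

Predictive resampling describes uncertainty about a parameter by simulating the data that have not been seen and estimating the parameter from the completed sample [13]. If the simulation uses the Bayesian predictive, the result has the posterior distribution [9]. This is not by itself a computational method, because the Bayesian predictive requires the posterior.

Battaglia, Cortinovis, Holmes, Frazier and Jewson [2] break the circle by substituting the predictive of a mean-field variational fit. Their experiments show that the resulting method, VPR, restores much of the dependence that the fit discards. In the Gaussian location model with a Gaussian prior, they prove that its Kullback–Leibler divergence from the posterior is $O(n^{-2})$. They leave non-conjugate models and multimodal posteriors open, and anticipate that the latter will involve richer variational families.

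Behind these questions lies a more basic one: how much of the posterior can be recovered from mean-field predictives? We show that all of it can. Regard predictive resampling as an operator $\mathcal R$ that maps one posterior approximation to another. If $q$ is mean-field variational inference, then VPR is $\mathcal Rq$. Our main result is

$$\sup_{n\ge1}\ \sup_{y_{1:n}}\ \mathrm{TV}\big((\mathcal R^kq)_n,\ \pi(\cdot\mid y_{1:n})\big)\le C\rho^k,\qquad \rho<1 .$$

The limit is in the number of rounds, with the data fixed. One round can miss a mode carrying half of the posterior mass, but further rounds recover it with the correct weight. Doob's theorem says that the posterior is a fixed point of $\mathcal R$. We show that this fixed point is attracting, and identify the property that brings an approximation to it.

Section 2 fixes the setting. Section 3 states the results and relates them to earlier work, and Section 4 discusses their limits. All proofs are in Appendix A.

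## 2 Background

### 2.1 Bayesian inference

Observations lie in $\mathbb R^d$ and follow the natural exponential family

$$p_\theta(dy)=\exp\{\theta\cdot y-A(\theta)\}\,p_0(dy),\qquad\theta\in\mathbb R^d .$$

Write $\mu=\nabla A$ for the mean map, $T_m=y_1+\dots+y_m$, and $\nu(f)=\int f\,d\nu$. A positive prior density $\pi$, possibly improper, gives the posteriors

$$\pi_m(\theta\mid y_{1:m})\propto\pi(\theta)\exp\{\theta\cdot T_m-mA(\theta)\},\qquad m\ge1 .$$

Suprema over data always range over all of $(\mathbb R^d)^m$.

**Assumption 2.1.** There are $0<\alpha\le\beta<\infty$ with $\alpha I\preceq\nabla^2A(\theta)\preceq\beta I$ for all $\theta$.

**Assumption 2.2.** The vector field $b:\mathbb R^d\to\mathbb R^d$ satisfies, for some $L$ and all $\theta,\theta'$,

$$|b(\theta)-b(\theta')|\le L|\theta-\theta'|,\qquad (b(\theta)-b(\theta'))\cdot(\theta-\theta')\le L|\theta-\theta'| .$$

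A prior satisfies Assumption 2.2 if $b=\nabla\log\pi$ does. This holds whenever $\log\pi$ has a bounded Hessian and is the sum of a concave and a Lipschitz function. Flat, Gaussian and Student priors qualify, as do finite location mixtures of Gaussians.

Three examples indicate the scope. In each, the target is $\pi_1$.

1. *Linear regression.* The design $X$ has full column rank and the variance $\sigma^2$ is known. An observation is $y=X^\top Y/\sigma^2$, where $Y$ is a complete response vector. Any of the priors above may be used.
2. *Logistic regression with a $\mathcal N(0,\tau^2I)$ prior and any design.* Treat the prior as a Gaussian pseudo-observation and impute it together with the labels $Y$. Then $y=X^\top Y+w$ with $w\sim\mathcal N(\theta/\tau^2,I/\tau^2)$, and up to a constant $A(\theta)=\sum_i\log(1+e^{x_i\cdot\theta})+|\theta|^2/(2\tau^2)$. With flat $\pi$ and $y_1=X^\top Y_{\rm obs}$, the law $\pi_1$ is the usual posterior.
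3. *A general target $e^{-V}$.* Suppose that $\nabla V$ is Lipschitz and that $V$ is the sum of a $1$-strongly convex and a Lipschitz function. Take $p_\theta=\mathcal N(\theta,I)$, $y_1=0$ and $\pi=\exp(-V+|\theta|^2/2)$. The original likelihood need not be an exponential family.

In the last two examples the future experiment differs from the one that produced the data. This does not change the target.

### 2.2 Variational inference

A *rule* is a sequence $q=(q_m)_{m\ge1}$ of Markov kernels, where $q_m(\cdot\mid y_{1:m})$ is a distribution for $\theta$. We usually omit the data from the notation. A *variational rule* is a measurable choice, for each $m$ and $y_{1:m}$, of either

- a local minimiser of $\mathrm{KL}[\,\cdot\,\|\,\pi_m]$ over a fixed family of non-degenerate Gaussians that is closed under $\theta\mapsto a+s\theta$ ($a\in\mathbb R^d$, $s>0$), such as the mean-field Gaussians; or
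- a minimiser over all distributions that factorise across a fixed partition of the coordinates.

### 2.3 Predictive resampling

Let $\tilde p_\nu=\int p_\theta\,\nu(d\theta)$. Given a rule $q$ and data $y_{1:n}$, draw $y_{m+1}\sim\tilde p_{q_m}$ successively for $m\ge n$. Define $(\mathcal Rq)_n(\cdot\mid y_{1:n})$ as the law of the limiting maximum likelihood estimate

$$\theta_\infty=\lim_{N\to\infty}\mu^{-1}(T_N/N),$$

provided that the limit exists almost surely. For a variational rule this is the law $\Pi_\infty$ of [2]. Conditioning on the first imputation gives

$$(\mathcal Rq)_m(\cdot\mid y_{1:m})=\int(\mathcal Rq)_{m+1}(\cdot\mid y_{1:m},y)\,\tilde p_{q_m}(dy).\tag{1}$$

Under the posterior rule $(\pi_m)$, the imputations are i.i.d. from $p_\theta$ given $\theta\sim\pi_n$. By the strong law of large numbers, this rule is a fixed point of $\mathcal R$.

## 3 Iterated variational predictive resampling

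Round $k$ runs predictive resampling with the output of round $k-1$. Each imputation is made by drawing $\theta$ from $\mathcal R^{k-1}q$ at the current augmented data, and then drawing $y\sim p_\theta$. Only round zero involves a fit. Assumption 2.1 is in force in Sections 3.1 and 3.2.

### 3.1 Exactness

**Theorem 3.1.** *Let the prior satisfy Assumption 2.2 and let $q$ be a variational rule. Then every iterate $\mathcal R^kq$ is well defined, and there are $C<\infty$ and $\rho<1$ such that*

$$\mathrm{TV}\big((\mathcal R^kq)_n,\pi_n\big)\le C\rho^k\qquad\text{for all }k\ge0,\ n\ge1\text{ and }y_{1:n}.$$

*Moreover, for every $\rho>2/3$ there are $C$ and $n_0$ such that the left side is at most $C\rho^k/\sqrt n$ for all $k\ge1$, $n\ge n_0$ and $y_{1:n}$.*

Repetition is necessary, even in one dimension.

**Proposition 3.2.** *Let $p_\theta=\mathcal N(\theta,1)$, $\pi=\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$ and $y_1=\Delta^{-2}$. Let $q$ be a globally optimal Gaussian variational rule. As $\Delta\to\infty$,*

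$$\pi_1(\theta\le0)\to\tfrac12,\qquad(\mathcal Rq)_1(\theta\le0)=O(\Delta^{-2}).$$

Theorem 3.1 applies to this example for every $\Delta$.

### 3.2 What determines the limit

Theorem 3.1 follows from a result about general rules. Given $b$ satisfying Assumption 2.2, put

$$g_m(\theta)=m\mu(\theta)-T_m-b(\theta),$$

and let $c_m$ be a zero of $g_m$. A zero exists, and the choice will not matter (Appendix A.1). If $b=\nabla\log\pi$, then $g_m=-\nabla\log\pi_m$ and $c_m$ may be taken to be a posterior mode.

**Definition 3.3.** A rule $q$ *has drift* $b$ if, for some $K$ and $M$:

(i) for all data, $q_m(|\theta-c_m|)\le K$ when $m\ge1$, and $q_m(e^{m|\theta-c_m|^2/K})\le2$ when $m\ge M$;

(ii) $\epsilon_m(q):=\sup_{y_{1:m}}|q_m(g_m)|\to0$ as $m\to\infty$.

Condition (i) asks only for concentration at the usual scale. The covariance may be wrong, or even zero. Condition (ii) says that the predictive mean is $\{T_m+q_m(b)\}/m+o(1/m)$. A rule has at most one drift, because the data can place $c_m$ anywhere.

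**Theorem 3.4.** *Let $b$ satisfy Assumption 2.2.*

*(a) Exactly one fixed point $q^b$ of $\mathcal R$ has drift $b$. If $q$ has drift $b$, then its iterates are well defined, have drift $b$, and satisfy*

$$\sup_{n\ge1}\sup_{y_{1:n}}\mathrm{TV}\big((\mathcal R^kq)_n,q^b_n\big)\to0\qquad(k\to\infty).$$

*(b) If also $\epsilon_m(q)=O(m^{-a})$ with $0<a\le1/2$, this convergence is geometric. For every $\rho>1/(1+a)$, there are $C$ and $n_0$ such that the distance is at most $C\rho^k/\sqrt n$ for all $k\ge1$, $n\ge n_0$ and $y_{1:n}$.*

*(c) If $b=\nabla\log\pi$, then $q^b$ is the posterior rule of $\pi$. If $b$ is not a gradient, the imputations generated by $q^b$ from any data set are conditionally identically distributed [3] but not exchangeable.*

This contains a converse to Doob's theorem: a rule with drift $\nabla\log\pi$ that is reproduced by its own predictive resampling is the Bayesian posterior. No symmetry in the data is assumed.

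The mechanism is an exact averaging identity, equation (4) below. Measure the error of the predictive mean at sample size $m$ in units of $1/m$. Up to a smaller term, one round replaces the error at $n$ by an average of the errors at all $m\ge n$, with weights $n/\{m(m+1)\}$. Repeated rounds therefore draw on ever larger samples, where the error vanishes. Errors in the shape of $q_m$ have a much weaker effect on the output.

Variational inference has the right drift because stationarity under translations gives $q_m(g_m)=0$ exactly. Other natural approximations need not have it.

**Corollary 3.5.** *Let the prior satisfy Assumption 2.2, and let $\hat\theta_m$ be a measurable choice of posterior mode. Started from the point masses at $\hat\theta_m$, the iteration converges geometrically to the posterior of $\pi$. Started from the Laplace-type rule $\mathcal N(\hat\theta_m,\{m\nabla^2A(\hat\theta_m)\}^{-1})$, it converges geometrically to the posterior of the prior $\pi\,(\det\nabla^2A)^{1/2}$.*

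Both the threshold in Definition 3.3(ii) and the rate in Theorem 3.4(b) are sharp.

**Proposition 3.6.** *Let $p_\theta=\mathcal N(\theta,1)$ and let the prior be flat. For $-1<a<1$, put $u_m=\Gamma(m-a)/\Gamma(m+1)\sim m^{-1-a}$ and $q_m=\mathcal N(T_m/m+u_m,1/m)$. Then*

$$(\mathcal R^kq)_n=\mathcal N\big(T_n/n+(1+a)^{-k}u_n,\ 1/n\big).$$

For $a>0$ the rate is exactly $1/(1+a)$. For $a=0$ the rule is the posterior of another prior and does not move. For $-1/2<a<0$ we have $\mathrm{TV}(q_m,\pi_m)\to0$ as $m\to\infty$, and yet the iterates diverge. Asymptotic accuracy in total variation is thus not sufficient for convergence to the posterior. The mean-field case shows that it is not necessary either.

### 3.3 Finite computation

The rule $\mathcal R^kq$ is defined through nested infinite simulations. With Gaussian imputations made in batches, it has a finite counterpart whose error can be bounded explicitly.

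Let the target be $\pi^\star\propto e^{-V}$ with $V=V_0+V_1$, where both terms are differentiable. Suppose that $V_0$ is $1$-strongly convex, $V_1$ is $B$-Lipschitz, and $\nabla V$ is $L$-Lipschitz with $L\ge1$. Put $P=1+\lceil900B^2\rceil$ and

$$s_j=\frac P{P-j}\quad(0\le j<P),\qquad s_j=2s_{j-1}\quad(j\ge P),\qquad h_j=s_{j+1}-s_j .$$

After $j$ imputed batches with sum $T$, the posterior is

$$\pi^{(j)}_T(\theta)\propto\exp\{-V(\theta)-(s_j-1)|\theta|^2/2+T\cdot\theta\}.$$

**Algorithm 1: $\mathrm{Draw}(k,j,T)$, iterated VPR with horizon $J$**

1. If $k=0$ or $j=J$, fit a mean-field Gaussian to $\pi^{(j)}_T$ and return a draw from it. Any measurable choice of local minimiser is allowed.
2. Set $\theta\leftarrow\mathrm{Draw}(k-1,j,T)$.
3. Impute $y\sim\mathcal N(h_j\theta,h_jI)$.
4. Return $\mathrm{Draw}(k,j+1,T+y)$.

**Theorem 3.7.** *With $J=k$, the call $\mathrm{Draw}(k,0,0)$ performs $\binom{2k}k$ fits, and the law $\nu_k$ of its output satisfies*

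$$\mathrm{TV}(\nu_k,\pi^\star)\le32\cdot3^P\,L\,(\sqrt d+B)\,(7/8)^k .$$

Accuracy $\varepsilon$ therefore takes $O(1+B^2+\log(Ld/\varepsilon))$ rounds and $e^{O(1+B^2)}(Ld/\varepsilon)^{O(1)}$ fits, with absolute implied constants. Neither dimension nor multimodality affects the geometric rate. Logistic regression with a Gaussian prior has $B=0$ after rescaling. The numerical constants have not been optimised.

### 3.4 Positioning in the literature

The closest result is Theorem 3.5 of [2], which treats one round in a conjugate Gaussian model as $n\to\infty$. Related theory for predictive resampling concerns large-sample normality, concentration and calibration [14, 15]. To our knowledge, the dynamics of $\mathcal R$ have not been studied, nor has predictive resampling from variational predictives been shown to recover a general non-conjugate posterior at fixed $n$.

Nesting a resampling scheme is the idea of the iterated bootstrap [19]. Equation (1) resembles the data augmentation iteration of Tanner and Wong [23], and our treatment of small sample sizes uses this connection. Data augmentation, however, needs the exact posterior given the augmented data. Here the variational fit may remain a fixed total variation distance from the posterior at every sample size.

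For the posterior, $\pi_m(g_m)=0$ is the integration by parts used by Diaconis and Ylvisaker [8]. Its variational analogue is central to the analysis of Gaussian variational inference in [21]. The correspondence between priors and $1/n$ corrections, including the role of the Jeffreys factor, is classical in asymptotic theory [12, 20]. Theorem 3.4 shows that this asymptotic information determines the limit of the iteration exactly at each finite $n$.

With Gaussian imputations and exact posteriors, predictive resampling is stochastic localisation [11]. See [16] for its exponential family version and [10] for sampling with approximate means. The one-step Wasserstein estimate behind Theorem 3.7 is of the kind used for the proximal sampler [22, 7], and recursive implementations of that sampler appear in [5]. Purpose-built samplers [5, 17] have much better dependence on dimension than Algorithm 1, and we claim no improvement in sampling complexity.

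## 4 Discussion

In the setting considered here, the error of VPR is not an irreducible cost of the mean-field family. It is the error of stopping a convergent iteration after one step. Dependence, skewness and the weights of separated modes are all recovered in the limit.

The results have limits. Assumption 2.1 excludes Bernoulli imputations without a Gaussian component, and our regression examples replicate the whole design instead of bootstrapping its rows. The logistic posterior of [2] is therefore covered, but the imputation scheme used for it there is not. The fits are assumed to reach a local optimum, so stochastic gradient updates need a separate analysis. The constants in Theorem 3.1 depend on the model, the prior and the dimension. Finally, nesting is expensive, and we report no experiments. Fitting a conditional sampler to the output of each round would avoid nesting, and Proposition 3.6 indicates that such a scheme must preserve the drift.

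## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] L. Battaglia, S. Cortinovis, C. Holmes, D. T. Frazier and J. Jewson. Variational predictive resampling. arXiv:2605.11168, 2026.

[3] P. Berti, L. Pratelli and P. Rigo. Limit theorems for a class of identically distributed random variables. *Ann. Probab.* 32, 2004.

[4] G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

[5] F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.

[6] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[7] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[8] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.* 7, 1979.

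[9] J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, CNRS, 1949.

[10] A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[12] D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika* 80, 1993.

[13] E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. *J. R. Stat. Soc. B* 85, 2023.

[14] E. Fong and A. Yiu. Asymptotics for a class of parametric martingale posteriors. arXiv:2410.17692, 2024.

[15] D. T. Frazier and H. Wang. Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455, 2026.

[16] A. Gu, B. Shi and K. Tian. Functional stochastic localization. arXiv:2602.03999, 2026.

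[17] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

[18] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[19] P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika* 75, 1988.

[20] J. A. Hartigan. The maximum likelihood prior. *Ann. Statist.* 26, 1998.

[21] A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52, 2024.

[22] Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[23] M. A. Tanner and W. H. Wong. The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* 82, 1987.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

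## Appendix A: Proofs

We first show that $\mathcal R$ preserves a class of concentrated rules (A.2), and that two rules in this class merge under iteration at large sample sizes (A.3). We then carry the conclusion down to every sample size (A.4). Constants $C$ may change from line to line and never depend on the data or on $k$.

### A.1 Preliminaries

By Assumption 2.1, $\mu$ is a bi-Lipschitz bijection of $\mathbb R^d$, and

$$\int e^{\lambda\cdot(y-\mu(\theta))}p_\theta(dy)\le e^{\beta|\lambda|^2/2}.$$

Hence the central moments of $p_\theta$, and the derivatives of $A$ of each order at least two, are bounded uniformly in $\theta$.

With $L_0=L^2/(2\alpha)$, Assumption 2.2 gives

$$(g_m(\theta)-g_m(\theta'))\cdot(\theta-\theta')\ge m\alpha|\theta-\theta'|^2-L|\theta-\theta'|\ge\tfrac{m\alpha}2|\theta-\theta'|^2-L_0.\tag{2}$$

So $g_m$ points outwards on large spheres and has a zero by Brouwer's theorem. Any two zeros are within $L/(m\alpha)$ of each other. For $m\ge2L/\alpha$, the Lipschitz bound on $b$ makes $g_m$ strongly monotone with modulus $m\alpha/2$. The zero is then unique and continuous in $T_m$.

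We use the following standard facts.

*Hellinger distance.* Let $H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Then $\mathrm{TV}\le H$, and by Cauchy–Schwarz

$$\int|f|\,d|\nu-\nu'|\le H(\nu,\nu')\,\{2\nu(|f|^2)+2\nu'(|f|^2)\}^{1/2}.\tag{3}$$

If the $m$th transition kernels of two sequence laws are within Hellinger distance $a_m$ for every history, then the laws are within $(\sum_m a_m^2)^{1/2}$. Indeed, the affinity of any finite initial segment is at least $\prod_m(1-a_m^2/2)\ge 1-\sum_m a_m^2/2$, and these affinities converge to that of the full laws.

*Strong log-concavity* [1]. An $s$-strongly log-concave law $\nu$ has Gaussian concentration with variance proxy $1/s$ for $1$-Lipschitz functions. It also satisfies

$$\mathrm{Var}_\nu f\le\frac{\nu(|\nabla f|^2)}s,\qquad\frac s2W_2(\nu',\nu)^2\le\mathrm{KL}[\nu'\|\nu]\le\frac1{2s}\,\nu'\Big(\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2\Big).$$

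*Harris' theorem* [18]. Let $G$ be a Markov kernel and let $U\ge0$ satisfy $GU\le\gamma U+C_1$ with $\gamma<1$. Suppose that, for some $R>2C_1/(1-\gamma)$, the measures $G(\theta,\cdot)$ with $U(\theta)\le R$ all dominate one measure of mass $\zeta>0$. Then $G$ has a unique invariant law $\nu$. It satisfies $\nu(U)\le C_1/(1-\gamma)$ and $\mathrm{TV}(G^j(\theta,\cdot),\nu)\le C_2\lambda^j(1+U(\theta))$, where $C_2$ and $\lambda<1$ depend only on $\gamma,C_1,R,\zeta$.

**Lemma A.1.** *If the prior satisfies Assumption 2.2, then every variational rule, and the posterior rule, has drift $\nabla\log\pi$ with $\epsilon_m=0$.*

*Proof.* The posterior is the variational rule for the partition with one block. Write $\pi_m\propto e^{-F}$, so that $\nabla F=g_m$. By (2), $\pi_m$ has Gaussian tails, so any law with finite divergence from it has a finite second moment.

Push $q_m$ forward by $\theta\mapsto c_m+a+s(\theta-c_m)$. Up to a constant, its divergence from $\pi_m$ becomes $q_m(F(c_m+a+s(\theta-c_m)))-d\log s$. Since $g_m$ is Lipschitz, we may differentiate at $(a,s)=(0,1)$, obtaining

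$$q_m(g_m)=0,\qquad q_m\big(g_m\cdot(\theta-c_m)\big)=d .$$

The first identity says that $\epsilon_m=0$. The second, with (2), gives $q_m(|\theta-c_m|^2)\le2(d+L_0)/(m\alpha)$. For Gaussian $q_m$ this implies Definition 3.3(i).

For a product minimiser, optimality in each block makes that factor proportional to $\exp(-\int F\,dq_{m,-i})$, where $q_{m,-i}$ is the product of the other factors. So $q_m$ is $(m\alpha/2)$-strongly log-concave for $m\ge2L/\alpha$. Gaussian concentration and the second moment bound give (i). ∎

### A.2 An invariant class of rules

For $m\ge2L/\alpha$ define the scaled error of the predictive mean,

$$r_m(q)=m\{q_m(\mu)-\mu(c_m)\}=q_m(g_m)+q_m(b)-b(c_m).$$

The weights $w_{nm}=n/\{m(m+1)\}$, $m\ge n$, sum to one. Put $(\mathsf Wx)_n=\sum_{m\ge n}w_{nm}x_m$. Comparison with an integral gives

$$\sum_{m\ge n}w_{nm}m^{-a}\le\Big(\frac1{1+a}+\frac1n\Big)n^{-a}\qquad(a>0).$$

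For $\omega\in\{0,1\}$, let $\mathcal K_\omega$ consist of the rules such that, for all $m\ge M$ and all data,

$$q_m(e^{m|\theta-c_m|^2/K})\le2,\qquad|r_m(q)|\le\omega+K_1m^{-1/2}.$$

In this subsection and the next, rules need only be defined for $m\ge M$.

**Lemma A.2.** *There are $K_0,K_1$, depending only on $\alpha,\beta,L,d$, such that the following holds for each $K\ge K_0$ and all sufficiently large $M$. Run predictive resampling with $q\in\mathcal K_\omega$ from any $y_{1:n}$ with $n\ge M$. Then $\theta_\infty=\lim_Nc_N$ exists almost surely, and $Z=\sup_{N\ge n}|c_N-c_n|$ satisfies $\mathbb Ee^{nZ^2/K_0}\le2$. Moreover,*

$$r_n(\mathcal Rq)=\sum_{m\ge n}w_{nm}\,\mathbb E\big[r_m(q)+b(c_m)-b(c_n)\big],\tag{4}$$

*and $\mathcal Rq\in\mathcal K_\omega$.*

*Proof.* Take $M\ge\max(12,2L/\alpha,K_1^2)$, so that $|r_m|\le2$. Let $e_{m+1}=y_{m+1}-q_m(\mu)$. Since $\mu$ is $\beta$-Lipschitz, the concentration of $q_m$ makes $\mu(\theta)-q_m(\mu)$ sub-Gaussian with variance proxy $C\beta^2K/m$, where $C$ is absolute [24, Sections 2.5–2.6]. For large $M$ this proxy is at most $\beta$, and so

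$$\mathbb E[e^{\lambda\cdot e_{m+1}}\mid y_{1:m}]\le e^{\beta|\lambda|^2}.$$

The martingale $S_N=\sum_{m=n}^{N-1}e_{m+1}/(m+1)$ therefore converges almost surely and in $L^2$. Let $S^*=\sup_N|S_N|$. Since $\sum_{m\ge n}(m+1)^{-2}\le1/n$, the exponential maximal inequality applied to each coordinate gives

$$\mathbb P(S^*\ge t)\le2d\,e^{-nt^2/(4\beta d)}.$$

Put $x_m=T_m/m=\mu(c_m)-b(c_m)/m$. Then

$$x_{m+1}-x_m=\frac{y_{m+1}-x_m}{m+1}=\frac{e_{m+1}}{m+1}+\frac{r_m+b(c_m)}{m(m+1)}.$$

Sum over $m$ and use $\sum_{m=n}^{N-1}\frac1{m(m+1)}+\frac1N=\frac1n$ to obtain

$$\mu(c_N)-\mu(c_n)=S_N+\sum_{m=n}^{N-1}\frac{r_m+b(c_m)-b(c_n)}{m(m+1)}+\frac{b(c_N)-b(c_n)}N.\tag{5}$$

With $Z_N=\max_{n\le m\le N}|c_m-c_n|$, this implies $\alpha Z_N\le S^*+2/n+LZ_N/n$. Hence $Z\le(2/\alpha)(S^*+2/n)$. The bound on $Z$ follows, with $K_0$ depending only on $\alpha,\beta,d$. In particular $\mathbb EZ^2\le K_0/n$. Set $K_1=4L\sqrt{K_0}$.

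As $Z$ is finite, the right side of (5) converges. So $c_N$ converges and $x_N-\mu(c_N)\to0$, which identifies the limit as $\theta_\infty$. Letting $N\to\infty$ in (5) and taking expectations gives (4).

The concentration bound for $(\mathcal Rq)_n$ follows from $|\theta_\infty-c_n|\le Z$. Finally, (4) gives

$$|r_n(\mathcal Rq)|\le\omega+\big(\tfrac23+\tfrac1{12}\big)K_1n^{-1/2}+L\sqrt{K_0/n}=\omega+K_1n^{-1/2}.\qquad∎$$

### A.3 Contraction at large sample sizes

In this subsection $C$ depends only on $\alpha,\beta,L,d,K$. In particular it does not depend on $M$.

**Lemma A.3.** *Let $\nu,\nu'$ satisfy $\nu(e^{m|\theta-c|^2/K})\le2$ and $\nu'(e^{m|\theta-c|^2/K})\le2$ for the same point $c$. If $m$ is sufficiently large, uniformly in $c$, then*

$$H(\tilde p_\nu,\tilde p_{\nu'})\le C|\nu(\mu)-\nu'(\mu)|+\frac CmH(\nu,\nu').$$

*Proof.* Let $Y\sim p_c$, $X=Y-\mu(c)$ and $v=\theta-c$. Norms are taken under $p_c$. The likelihood ratio $\ell_v=dp_{c+v}/dp_c$ satisfies

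$$e^{v\cdot X-\beta|v|^2/2}\le\ell_v\le e^{v\cdot X}.$$

Let $f=\nu(\ell_v)$ and $f'=\nu'(\ell_v)$ be the predictive densities. Jensen's inequality gives $f\ge\exp\{\nu(v)\cdot X-\beta\nu(|v|^2)/2\}$. Since $\nu(|v|^2)\le K/m\le1$, we get $\|1/f\|_2\le C$. Therefore

$$H(\tilde p_\nu,\tilde p_{\nu'})^2\le\mathbb E\frac{(f-f')^2}f\le C\|f-f'\|_4^2 .$$

The function $t\mapsto\ell_{tv}$ has first derivative $v\cdot X$ at zero, and second derivative

$$\ell_{tv}\big[\{v\cdot(Y-\mu(c+tv))\}^2-v^\top\nabla^2A(c+tv)v\big].$$

For $0\le t\le1$ we have $\|\ell_{tv}\|_8\le e^{4\beta|v|^2}$ and $|Y-\mu(c+tv)|\le|X|+\beta|v|$. By Hölder's inequality, the second derivative has $L^4$ norm at most $C|v|^2e^{C|v|^2}$. Also $v=\nabla^2A(c)^{-1}(\mu(\theta)-\mu(c))+O(|v|^2)$, because $\nabla^3A$ is bounded. Taylor's formula now gives

$$\big\|\ell_v-1-(\mu(\theta)-\mu(c))^\top\nabla^2A(c)^{-1}X\big\|_4\le\psi(\theta):=C|v|^2e^{C|v|^2}.$$

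Integrating against $\nu-\nu'$ and using Minkowski's inequality,

$$\|f-f'\|_4\le C|\nu(\mu)-\nu'(\mu)|+\int\psi\,d|\nu-\nu'|.$$

For large $m$, the concentration hypothesis gives $\nu(\psi^2)+\nu'(\psi^2)\le C/m^2$. Apply (3). ∎

For $q\in\mathcal K_1$ and $q'\in\mathcal K_0$, define

$$\delta^k_m=\sup_{y_{1:m}}|r_m(\mathcal R^kq)-r_m(\mathcal R^kq')|,\qquad\eta^k_m=\sup_{y_{1:m}}H\big((\mathcal R^kq)_m,(\mathcal R^kq')_m\big),$$

and $\sigma_k=\sup_{m\ge M}(\delta^k_m+\eta^k_m)$. By Lemma A.2, $\sigma_k\le5$.

**Lemma A.4.** *For sufficiently large $M$ and all $n\ge M$,*

$$\eta_n^{k+1}\le\frac{C\sigma_k}{\sqrt n},\qquad\delta_n^{k+1}\le(\mathsf W\delta^k)_n+\frac{C\sigma_k}n.\tag{6}$$

*If $\delta^0_m\to0$, then $\sigma_k\to0$. If $\delta^0_m=O(m^{-a})$ with $0<a\le1/2$, then $\sigma_k=O(\rho^k)$ for $\rho=1/(1+a)+1/M$.*

*Proof.* Fix $y_{1:n}$. Let $\mathbb Q,\mathbb Q'$ be the laws of the sequences imputed by $\mathcal R^kq$ and $\mathcal R^kq'$. By Lemma A.3, their transitions at step $m$ are within Hellinger distance $C\sigma_k/m$. So $H(\mathbb Q,\mathbb Q')\le C\sigma_k/\sqrt n$. The first inequality follows because $\theta_\infty$ is the same function of the sequence under both laws.

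For the second, put

$$\Phi=\sum_{m\ge n}w_{nm}\{r_m(\mathcal R^kq')+b(c_m)-b(c_n)\}.$$

By (4),

$$|r_n(\mathcal R^{k+1}q)-r_n(\mathcal R^{k+1}q')|\le(\mathsf W\delta^k)_n+|\mathbb Q(\Phi)-\mathbb Q'(\Phi)|.$$

Since $\mathcal R^kq'\in\mathcal K_0$, we have $|\Phi|\le K_1n^{-1/2}+LZ$. Lemma A.2 bounds its second moment by $C/n$ under both laws. Now (3) gives (6).

The operator $\mathsf W$ is positive and maps the sequence $1/m$ to at most $(3/5)/m$. Iterating (6) therefore yields, for $k\ge1$,

$$\sigma_k\le\|\mathsf W^k\delta^0\|_\infty+\frac C{\sqrt M}\sum_{i<k}(3/5)^{k-1-i}\sigma_i.\tag{7}$$

Take $M$ so large that $C/\sqrt M\le1/30$.

Suppose that $\delta^0_m\to0$. For every $\varepsilon>0$ we have $\delta^0_m\le\varepsilon+C_\varepsilon/m$, so $\|\mathsf W^k\delta^0\|_\infty\to0$. Then (7) gives $\limsup\sigma_k\le\frac1{12}\limsup\sigma_k$, and hence $\sigma_k\to0$.

Suppose that $\delta^0_m=O(m^{-a})$. Then $\|\mathsf W^k\delta^0\|_\infty\le C'\rho^k$ for some $C'\ge5$. Since $\rho\ge2/3$, we have $\sum_{i<k}(3/5)^{k-1-i}\rho^i\le15\rho^k$. Induction in (7) gives $\sigma_k\le2C'\rho^k$. ∎

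### A.4 Descent to small sample sizes

Fix $m\ge1$ and $y_{1:m}$. Call a kernel $\kappa(d\theta\mid y)$ *$K$-centred* if $\kappa(|\theta-c_{m+1}|\mid y)\le K$ for all $y$, where $c_{m+1}$ belongs to the data $(y_{1:m},y)$. Put $G_\kappa(\theta,\cdot)=\int\kappa(\cdot\mid y)\,p_\theta(dy)$.

**Lemma A.5.** *Let $\kappa,\kappa_1,\kappa_2,\dots$ be $K$-centred, with $\sup_y\mathrm{TV}(\kappa_i(\cdot\mid y),\kappa(\cdot\mid y))\le t_i$. Let $\nu_0(|\theta-c_m|)\le K$ and $\nu_k=\nu_{k-1}G_{\kappa_k}$. Then $G_\kappa$ has a unique invariant law $\nu$. Under $\nu$ and under every $\nu_k$, the mean of $|\theta-c_m|$ is at most $C$. For $0\le j\le k$,*

$$\mathrm{TV}(\nu_k,\nu)\le C\lambda^j+\sum_{i=k-j+1}^kt_i.\tag{8}$$

*Here $C$ and $\lambda<1$ depend only on $\alpha,\beta,L,d,K$.*

*Proof.* Write $c=c_m$ and $c'=c_{m+1}$. Define

$$D(\theta)=A(c)-A(\theta)-\mu(\theta)\cdot(c-\theta),\qquad U=\sqrt D.$$

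We have $\frac\alpha2|\theta-c|^2\le D(\theta)\le\frac\beta2|\theta-c|^2$ and $\nabla D(\theta)=\nabla^2A(\theta)(\theta-c)$. So $U$ is Lipschitz with constant $\beta/\sqrt{2\alpha}$. The three-point identity for Bregman divergences [6] gives

$$(\mu(c')-\mu(\theta))\cdot(c'-c)=D(c')-D(\theta)+\{A(c')-A(\theta)-\mu(\theta)\cdot(c'-\theta)\}\ge D(c')-D(\theta).$$

Since $g_{m+1}=g_m+\mu-y$, we have $g_m(c')=y-\mu(c')$. By (2) and Young's inequality, for every $\theta$,

$$\tfrac\alpha2|c'-c|^2-L_0\le(y-\mu(c'))\cdot(c'-c)\le\tfrac\alpha4|c'-c|^2+\tfrac1\alpha|y-\mu(\theta)|^2-D(c')+D(\theta).$$

With $\gamma=\{1+\alpha/(2\beta)\}^{-1/2}<1$, it follows that

$$U(c')\le\gamma\big\{U(\theta)+\sqrt{L_0}+|y-\mu(\theta)|/\sqrt\alpha\big\}.$$

As $U$ is Lipschitz and $\int|y-\mu(\theta)|\,p_\theta(dy)\le\sqrt{\beta d}$, every $K$-centred kernel satisfies $G_\kappa U\le\gamma U+C_1$. This bounds $\nu_k(U)$ uniformly in $k$.

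If $|\theta-c|\le r$, then

$$\frac{dp_\theta}{dp_c}(y)\ge\exp\{-r|y-\mu(c)|-\beta r^2/2\}.$$

By Jensen's inequality, the right side has $p_c$-integral at least $\exp(-r\sqrt{\beta d}-\beta r^2/2)$. Thus $G_\kappa$ satisfies the minorisation condition on every sublevel set of $U$, with constants independent of the data.

Harris' theorem supplies $\nu$, its moment bound, and the estimate $\mathrm{TV}(\nu_{k-j}G_\kappa^j,\nu)\le C\lambda^j$. Replacing the last $j$ kernels by $G_\kappa$ one at a time changes $\nu_k$ by at most $\sum_{i=k-j+1}^kt_i$ in total variation. This proves (8). ∎

### A.5 Proof of Theorem 3.4

**Construction of $q^b$.** Take $K=K_0$ and $M=M_0$ large enough for Lemmas A.2–A.4. The rule $q'$ that puts all its mass at $c_m$ lies in $\mathcal K_0$, and hence so does $\mathcal Rq'$. Apply Lemma A.4 to this pair with $a=1/2$. Successive iterates of $q'$ then differ by $O((3/4)^k)$, both in Hellinger distance and in $r_m$, uniformly over $m\ge M_0$ and the data.

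The iterates therefore converge uniformly in Hellinger distance to kernels $q^b_m$, $m\ge M_0$. Fatou's lemma preserves the concentration bound. By (3), $r_m(q^b)$ is the limit of $r_m(\mathcal R^kq')$, and this convergence is uniform by the Cauchy bound. So $q^b\in\mathcal K_0$. The first inequality in (6), applied to the pair $(\mathcal R^kq',q^b)$, shows that $\mathcal R^{k+1}q'\to\mathcal Rq^b$. Hence $\mathcal Rq^b=q^b$ for $m\ge M_0$.

For $m=M_0-1,\dots,1$ in turn, let $q^b_m$ be the invariant law in Lemma A.5 for $\kappa=q^b_{m+1}(\cdot\mid y_{1:m},y)$. It is measurable in the data, being the limit of $G_\kappa^j(0,\cdot)$. The lemma also gives the moment bound needed at the next step. By (1) and downward induction, $(\mathcal Rq^b)_m=q^b_mG_\kappa=q^b_m$. Finally, $q^b$ has drift $b$, because $|q^b_m(g_m)-r_m(q^b)|\le L\sqrt{K_0/m}$ for $m\ge M_0$.

**Parts (a) and (b).** Let $q$ have drift $b$. Enlarge $K$ and then $M$ so that $q\in\mathcal K_1$, $q^b\in\mathcal K_0$, and the lemmas apply. A path started at any sample size reaches size $M$ in finitely many steps, so all iterates are well defined by Lemma A.2.

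For the pair $(q,q^b)$ we have $\delta^0_m\le\epsilon_m(q)+Cm^{-1/2}$. Lemma A.4 gives uniform convergence for $n\ge M$. Under the hypothesis of (b), choose $M$ with $1/(1+a)+1/M\le\rho$. Then $\sigma_k=O(\rho^k)$, and (6) gives the bound $C\rho^k/\sqrt n$ with $n_0=M$.

Now descend through $m=M-1,\dots,1$. By (1), Lemma A.5 applies with

$$\nu_k=(\mathcal R^kq)_m,\qquad\kappa_k=(\mathcal R^kq)_{m+1},\qquad\kappa=q^b_{m+1},\qquad\nu=q^b_m .$$

It passes the uniform first moment bound from $m+1$ to $m$. If $t_i\to0$, then letting $k\to\infty$ and afterwards $j\to\infty$ in (8) gives uniform convergence at $m$. If $t_i$ decays geometrically, then $j=\lfloor k/2\rfloor$ gives geometric decay at $m$. There are finitely many such steps, so the convergence claims follow.

The iterates satisfy Definition 3.3(i) by these moment bounds and Lemma A.2. They satisfy (ii) because, by (4), uniform convergence of $r_m$ to zero passes from a rule to its image. Any fixed point with drift $b$ converges to $q^b$ under iteration, and so equals $q^b$.

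**Part (c).** If $b=\nabla\log\pi$, the posterior rule is a fixed point with drift $b$ by Lemma A.1. It therefore equals $q^b$.

For any $b$, equation (1) makes $q^b_m$, and hence its predictive, a martingale along the imputed sequence. The sequence is thus conditionally identically distributed. Suppose that it is exchangeable for some starting data $y_{1:n}$. We show that $b$ is a gradient.

The predictives converge to $p_{\theta_\infty}$, because $q^b_m$ concentrates at $c_m\to\theta_\infty$. By de Finetti's theorem, the imputations are i.i.d. from $p_\theta$ given $\theta_\infty=\theta$. Let $\nu=q^b_n$ be the law of $\theta_\infty$. Take $\varphi\in C_c^\infty(\mathbb R^d)$, put $f=\varphi\circ\mu^{-1}$, and consider

$$I_m=\mathbb E\big[f(T_m/m)\{T_m-m\mu(\theta_\infty)\}\big].$$

The law of $\theta_\infty$ given $y_{1:m}$ is $q^b_m$, so $I_m=-\mathbb E[f(T_m/m)\{b(c_m)+r_m(q^b)\}]$. For large $m$, the point $c_m$ is bounded whenever $f(T_m/m)\ne0$. Bounded convergence gives $I_m\to-\nu(\varphi b)$.

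Given $\theta_\infty=\theta$ instead, write $T_m-m\mu(\theta)=w+\Sigma_m$. Here $w=T_n-n\mu(\theta)$, and $\Sigma_m$ is a sum of $m-n$ centred i.i.d. vectors with covariance $\nabla^2A(\theta)$. We may subtract the mean-zero term $f(\mu(\theta)+w/m)\Sigma_m$. The conditional expectation is then seen to be bounded by $C(1+|w|)$, and by Taylor's formula it converges to

$$f(\mu(\theta))\,w+\nabla^2A(\theta)\nabla f(\mu(\theta))=\varphi(\theta)w+\nabla\varphi(\theta).$$

Since $\nu$ has a first moment, dominated convergence applies. Equating the two limits gives $\nu(\nabla\varphi)=\nu(\varphi g_n)$, that is, $\nabla\nu=-g_n\nu$ in the sense of distributions.

Let $\nu_\varepsilon$ be the convolution of $\nu$ with a smooth probability density supported in the ball of radius $\varepsilon\le1$. On each ball, $|\nabla\nu_\varepsilon|\le C\nu_\varepsilon$ uniformly in $\varepsilon$. By Gronwall's inequality $\nu_\varepsilon$ is positive, and the functions $\log\nu_\varepsilon$ are locally equi-Lipschitz. They are locally uniformly bounded, since $\nu_\varepsilon$ has mass between $1/2$ and $1$ on a fixed large ball. So $\nu$ has a positive, locally Lipschitz density with $\nabla\log\nu=-g_n$. Hence $b=n\nabla A-T_n-g_n$ is a gradient. ∎

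### A.6 Proofs of Theorem 3.1 and Corollary 3.5

Theorem 3.1 follows from Lemma A.1 and Theorem 3.4 with $a=1/2$. The point mass at a posterior mode also has drift $\nabla\log\pi$ with $\epsilon_m=0$, which gives the first claim of the corollary.

For the second claim, let $\chi=\frac12\nabla\log\det\nabla^2A$. This field is bounded and Lipschitz, so $b=\nabla\log\pi+\chi$ satisfies Assumption 2.2. Define $g_m$ and $c_m$ with this $b$. Then $g_m(\hat\theta_m)=-\chi(\hat\theta_m)$, and (2) gives $|\hat\theta_m-c_m|\le C/m$. The Laplace-type rule $q$ therefore satisfies Definition 3.3(i).

Taylor's formula gives, for each coordinate $i$,

$$m\{q_m(\mu_i)-\mu_i(\hat\theta_m)\}=\tfrac12\mathrm{tr}\{(\nabla^2A)^{-1}\partial_i\nabla^2A\}(\hat\theta_m)+O(m^{-1/2})=\chi_i(\hat\theta_m)+O(m^{-1/2}).$$

Also $q_m(b)=b(\hat\theta_m)+O(m^{-1/2})$. So $q_m(g_m)=g_m(\hat\theta_m)+\chi(\hat\theta_m)+O(m^{-1/2})=O(m^{-1/2})$, uniformly in the data. Apply Theorem 3.4. ∎

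### A.7 Proofs of Propositions 3.2 and 3.6

**Proposition 3.2.** The posterior is a mixture of $\mathcal N((y_1\pm\Delta)/2,1/2)$ with weight ratio $e^{\Delta y_1}\to1$. This gives the first claim.

Suppose that $T=T_m>0$, and put $\lambda=m+1$ and $u=(T+\Delta)/\lambda$. The fit $\mathcal N(a,s^2)$ minimises $\mathbb EF(\theta)-\log s$, where

$$F(\theta)=\lambda\theta^2/2-T\theta-\log(2\cosh\Delta\theta).$$

Comparing $a$ with $-a$ shows that $a\ge0$. Stationarity then gives $\lambda a=T+\Delta\,\mathbb E\tanh(\Delta\theta)\ge T$.

We also have

$$\tfrac\lambda2(|\theta|-u)^2-\log2\le F(\theta)+\tfrac\lambda2u^2\le\tfrac\lambda2(\theta-u)^2 .$$

Comparison of the fit with $\mathcal N(u,1/\lambda)$ yields

$$\lambda\,\mathbb E(|\theta|-u)^2-\log(\lambda s^2)\le1+2\log2 .$$

The ratio $\mathrm{Var}(|\theta|)/s^2$ is a positive continuous function of $a/s$ that tends to one at infinity, so it is bounded below by a positive constant. It follows that $\lambda s^2\le C$, and then that $\lambda\mathbb E(|\theta|-u)^2\le C$, with $C$ absolute. Thus $a\ge\mathbb E|\theta|-s\ge u-C/\sqrt\lambda$.

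Along the imputed path, $z_m=T_m/(m+1)$ has increments $(y_{m+1}-z_m)/(m+2)$. Stop it when it first becomes non-positive. By the bounds above, every increment has non-negative conditional mean, and the first has mean at least $\Delta/6-C$. The conditional variances sum to at most $C$. By Doob's maximal inequality, with probability $1-O(\Delta^{-2})$ the path is never stopped and has a positive limit. That limit is $\theta_\infty$. ∎

**Proposition 3.6.** Consider the rule $\mathcal N(T_m/m+tu_m,1/m)$ for any real $t$. Under it, the increments of $T_m/m$ are independent Gaussians with means $tu_m/(m+1)$ and variances $1/\{m(m+1)\}$. Since $u_m-u_{m+1}=(1+a)u_m/(m+1)$ and $u_m\to0$, the means sum over $m\ge n$ to $tu_n/(1+a)$. The variances sum to $1/n$. So $\mathcal R$ replaces $t$ by $t/(1+a)$. ∎

### A.8 Proof of Theorem 3.7

The number of fits obeys Pascal's recursion with boundary values one, so $\mathrm{Draw}(k,j,\cdot)$ performs $\binom{k+J-j}k$ of them.

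**Dependence of the posterior on $T$.** The following variance bound is in the spirit of [4]. Removing $V_1$ from $\pi^{(j)}_T$ leaves an $s_j$-strongly log-concave law. By the inequalities in A.1, this law is within $W_2$-distance $B/s_j$ of $\pi^{(j)}_T$. Hence every $1$-Lipschitz $f$ satisfies

$$\mathrm{Var}_{\pi^{(j)}_T}f\le v_j:=(s_j^{-1/2}+B/s_j)^2 .$$

As $\nabla_T\pi^{(j)}_T(f)=\mathrm{Cov}(f,\theta)$, Cauchy–Schwarz shows that $T\mapsto\pi^{(j)}_T$ is $v_j$-Lipschitz in $W_1$.

For $j\le P-2$ we have $h_j=s_js_{j+1}/P$ and $s_j\le P/2$. For $j\ge P-1$ we have $h_j=s_{j+1}/2$ and $s_{j+1}\ge2P$. In both cases

$$h_jv_{j+1}\le(2^{-1/2}+B/\sqrt P)^2\le0.55 .$$

The schedule also satisfies $2^{j-P}\le s_j\le2^j$ and $h_j\le2^j$.

**Error of a fit.** Write $s=s_j$, $\nu=\pi^{(j)}_T$ and $\Lambda=8L(\sqrt d+B)$, and let $q$ be the fit to $\nu$. We claim that

$$W_1(q,\nu)\le\Lambda s^{-3/2},\qquad\mathrm{TV}(q,\nu)\le\Lambda/s.\tag{9}$$

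Suppose first that $s<4L$. The second bound is then trivial. Let $c$ minimise $-\log\nu-V_1$. The dilation identity in the proof of Lemma A.1 holds about any point, and gives $s\,\mathbb E|\theta-c|^2-B\,\mathbb E|\theta-c|\le d$ under both $q$ and $\nu$. Hence $W_1(q,\nu)\le2(\sqrt{d/s}+B/s)\le\Lambda s^{-3/2}$.

Suppose next that $s\ge4L$. Then $\nu$ is strongly log-concave with modulus $s-1-L\ge s/2$. The variational objective is convex in the means and standard deviations, so $q$ is a global minimiser. Compare it with $q'=\mathcal N(c,I/(s-1))$, where $c$ is now the mode of $\nu$. Since $\nabla\log(dq'/d\nu)=\nabla V(\theta)-\nabla V(c)$,

$$\mathrm{KL}[q\|\nu]\le\mathrm{KL}[q'\|\nu]\le\frac{L^2d}{s(s-1)}\le\frac{2L^2d}{s^2}.$$

The transport inequality in A.1 and Pinsker's inequality give (9).

**The recursion.** Let $e^k_j$ and $\tau^k_j$ be the suprema over $T$ of the $W_1$ and total variation distances between the law of $\mathrm{Draw}(k,j,T)$ and $\pi^{(j)}_T$.

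By Bayes' rule, $\pi^{(j)}_T=\mathbb E\,\pi^{(j+1)}_{T+y}$ when $\theta\sim\pi^{(j)}_T$ and $y\sim\mathcal N(h_j\theta,h_jI)$. Couple this $\theta$ optimally with the one in step 2 of the algorithm. For the $W_1$ bound, use the same Gaussian noise in both imputations. For the total variation bound, use $\mathrm{TV}(\mathcal N(h\theta,hI),\mathcal N(h\theta',hI))\le\sqrt h\,|\theta-\theta'|/2$. For $k\ge1$ and $j<J$ this gives

$$e^k_j\le0.55\,e^{k-1}_j+e^k_{j+1},\qquad\tau^k_j\le\tfrac12\,2^{j/2}e^{k-1}_j+\tau^k_{j+1}.$$

Put $E=2^{3P/2}\Lambda$. By (9), $e^k_j\le E\,2^{-3j/2}$ when $k=0$ or $j=J$, and $\tau^k_J\le E\,2^{-J}$. Induction on $k+J-j$ gives

$$e^k_j\le E\big\{(7/8)^k\,2^{-3j/2}+2^{-3J/2}\,0.45^{\,j-J}\big\},$$

because $0.55\cdot\frac87+2^{-3/2}<1$ and $0.55+0.45=1$.

Take $J=k$ and note that $2^{-3/2}/0.45<7/8$. Summing the recursion for $\tau$,

$$\tau^k_0\le E\,(7/8)^k\Big\{1+\frac47\sum_{j\ge0}2^{-j}+\frac12\sum_{j\ge0}(0.45\sqrt2)^j\Big\}\le4E\,(7/8)^k .$$

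Since $\pi^{(0)}_0=\pi^\star$ and $2^{3/2}<3$, this is the stated bound. ∎
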